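# Learning Mixtures of Gaussians with a Runner-up Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum-a-posteriori oracle models an expert who names the component of a mixture most likely to have generated a sample. We ask what is gained if the expert also names the second most likely one. Consider $k$ Gaussians in $\mathbb R^d$ with identity covariance and means at least $\Delta$ apart, each of which is the expert's first guess with probability at least $\gamma$. Given both guesses, we recover the means and weights to accuracy $\varepsilon$ in time polynomial in $d,k,1/\gamma,1/\Delta$ and $1/\varepsilon$. Given only the first, separation $\Omega(\sqrt{\ln k})$ is necessary for polynomial sample complexity, as it is with no oracle, and at separation $\Theta(1/\sqrt k)$ exponentially many samples are needed.

## 1 Introduction

The difficulty of learning a mixture of Gaussians depends on how far apart its components are. Side information might reduce the separation required, and [Mahalanabis 11] proposed a natural kind: an oracle, MAP, which labels a sample with its most likely component. That paper learns spherical mixtures at separation of order $\sqrt{\ln(dk/\varepsilon)}$. Here we ask the expert for a second guess. We show that the second guess makes inverse-polynomial separation sufficient (Algorithm 2), whereas the first guess alone does not lower the unsupervised threshold.

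Early unsupervised algorithms needed separation polynomial in $d$ or $k$ [Dasgupta 99, Vempala 02]. Arbitrarily small separation can be handled at a cost at least exponential in $k$ [Belkin 10, Moitra 10]. The threshold for polynomial sample complexity is $\Theta(\sqrt{\ln k})$ [Regev 17]. Polynomial time is achievable at separation $(\ln k)^{1/2+c}$ [Liu 22], and at the threshold when all pairwise distances are comparable [Diakonikolas 24]. So for equal variances, the separation reached with MAP is now nearly matched without it, and the question is what an expert can do below the threshold.

Richer labels have mostly been studied for other tasks, such as representation learning [Sucholutsky 23]. Closest to our model is that of [Yona 22], whose oracle compares two labels at a point. Fewer than $2k$ comparisons simulate one call to our oracle. They show that even a full ranking does not improve the worst-case PAC sample complexity of one-dimensional linear classifiers. For recovering a mixture, we find an exponential gap between one guess and two.

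Unlike [Mahalanabis 11], we assume that the variance is common and known. Proposition 12 shows that our theorem fails for unknown variance. Our number of oracle calls also depends on $\varepsilon$, and the degree of our polynomial is very large.

Section 2 gives the model and the results. Section 3 contains the algorithm, its analysis and the lower bounds. Section 4 lists open problems.

## 2 Summary of Contributions

### 2.1 Learning with a Runner-up Oracle

Let $N_u$ denote the Gaussian density, or measure, with mean $u$ and covariance $I_d$. The unknown mixture is $\mu=\sum_{i=1}^k w_iN_{u_i}$, with $k\ge2$. Its *scores* are the affine functions
$$\ell_i(x)=u_i\cdot x-\|u_i\|^2/2+\ln w_i,$$
so that $w_iN_{u_i}=e^{\ell_i}N_0$. Define the *cells*
$$A_i=\{\ell_i>\ell_l\ \ \forall\, l\ne i\},\qquad B_{ij}=\{\ell_i>\ell_j\}\cap\{\ell_j>\ell_l\ \ \forall\, l\neq i,j\}.$$
The oracle MAP returns $i$ on $A_i$, and the runner-up oracle TOP2 returns the ordered pair $(i,j)$ on $B_{ij}$. Ties have probability zero. The learner draws independent samples from $\mu$ and may call its oracle on them.

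We call $\mu$ *$\Delta$-separated* if $\|u_i-u_j\|\ge\Delta$ for all $i\ne j$, and *$\gamma$-visible* if $\mu(A_i)\ge\gamma$ for all $i$. Visibility excludes the example of [Mahalanabis 11] in which a heavy component hides the others from the expert. It allows almost complete overlap: equal weights on the vertices of a regular $k$-gon give a $1/k$-visible mixture, however small the polygon.

The learner knows $k$, $\gamma$ and $\Delta$. We count real arithmetic operations and treat linear programming as polynomial time, suppressing the dependence on bit length.

### 2.2 Mixture of Gaussians

**Theorem 1.** *(Proved as Theorem 9, Section 3.2) Let $0<\varepsilon,\delta,\Delta\le1$. For every $\gamma$-visible, $\Delta$-separated mixture, an algorithm using $(2dk/\gamma\Delta\varepsilon)^{O(1)}\ln(2/\delta)$ time, samples and calls to TOP2 returns, with probability at least $1-\delta$, estimates satisfying*
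$$\forall\, i,\qquad \|\hat u_i-u_i\|\le\varepsilon\quad\text{and}\quad|\hat w_i-w_i|\le\varepsilon w_i. \tag{1}$$

The means need not be bounded or in general position.

Call two mixtures *$(\Delta,\zeta)$-confusable* if both are $\Delta$-separated, they have the same cells $A_i$, their $L_1$ distance is at most $\zeta$, and some mean of one is at distance at least $\Delta$ from every mean of the other. Learning both to accuracy below $\Delta/2$ with probability $2/3$ takes $\Omega(1/\zeta)$ samples, even with unlimited calls to MAP at arbitrary points.

**Theorem 2.** *(Proved as Theorem 11, Section 3.3) There are $(\Delta,\zeta)$-confusable pairs of $\gamma$-visible mixtures in each of the following cases.*

*(a) $k\ge4$ is even, $d=2$, the weights are equal, $\gamma=1/k$, $\Delta=1/(3\sqrt k)$ and $\zeta=8\cdot2^{-k/2}$.*

*(b) $k=d2^{d-1}$, the weights are equal, $\gamma=1/k$, $\Delta=o(1)$ is arbitrary and $\zeta=k^{-\omega(1)}$.*

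*(c) $k=n(n-1)$ with $n$ large, $d=O(\ln k)$, the weights are $k^{-1\pm o(1)}$, $\gamma=k^{-O(1)}$, $\Delta=o(\sqrt{\ln k})$ is arbitrary and $\zeta=k^{-\omega(1)}$.*

Thus visibility and MAP together do not suffice for Theorem 1. Table 1 compares these results with earlier ones.

*Table 1: Learning the means, for weights and $\gamma$ at least $1/\mathrm{poly}(k)$. Dependence on $\varepsilon$ is omitted.*

| | Oracle | Separation | Complexity |
|---|---|---|---|
| [Belkin 10, Moitra 10] | none | any $\Delta$ | polynomial for fixed $k$ |
| [Regev 17] | none | $\Omega(\sqrt{\ln k})$ | $\mathrm{poly}(d,k)$ samples |
| [Liu 22] | none | $(\ln k)^{1/2+c}$ | $\mathrm{poly}(d,k)$ time |
| [Mahalanabis 11] | MAP | $\Omega(\sqrt{\ln(dk)})$ | $\mathrm{poly}(d,k)$ time |
| Theorem 2 | MAP | $o(\sqrt{\ln k})$ | $k^{\omega(1)}$ samples needed |
| Theorem 1 | TOP2 | any $\Delta$ | $\mathrm{poly}(d,k,1/\Delta)$ time |

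Theorem 1 rests on two lemmas. Any affine functions which nearly reproduce TOP2 give the score differences of nearby components up to a single factor (Lemma 6). This factor is an inverse temperature, which no ranking can reveal. However, the unlabeled distribution determines it with only a polynomial loss of accuracy (Lemma 7).

## 3 Detailed Results

### 3.1 Notations and Auxiliary Lemmas

For an affine function $f$, let $\|f\|_u=(\|\nabla f\|^2+f(u)^2)^{1/2}$, which is its norm in $L_2(N_u)$. We drop the subscript when $u=0$.

**Fact 3.** *On $A_i$ we have $\mu\le kw_iN_{u_i}$. Hence if $\mu$ is $\gamma$-visible, then $w_i\ge\gamma/k$, $N_{u_i}(A_i)\ge\gamma/k$ and $N_{u_i}\le(k/\gamma)\mu$. By Cauchy–Schwarz, for every $u$,*
$$N_u(A_i)\ge(\gamma/k)^2e^{-\|u-u_i\|^2}. \tag{2}$$

**Lemma 4.** *Let $f,f'$ be affine, $f\ne0$, and $s,\kappa>0$.*

*(a) $N_0(|f|\le s\|f\|)\le4s$.*

*(b) If $\|\alpha f+\alpha'f'\|\ge\kappa(|\alpha|+|\alpha'|)$ for all $\alpha,\alpha'$, then $N_0(|f|\le s,\ |f'|\le s)\le16s^2/\kappa^2$.*

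**Proof :** For (a), assume $\|f\|=1$ and $s<1/4$. Then $f$ is normal with mean $b$ and standard deviation $a$, where $a^2+b^2=1$. If $a\ge1/2$, its density is below $1$. Otherwise $[-s,s]$ is at distance at least $0.6$ from $b$, and at that distance every normal density is below $1$.

For (b), choose an orthonormal basis $e,e'$ of the span of $f,f'$ with $e(0)=0$. Their gradients are orthogonal, so $e$ and $e'$ are independent under $N_0$. On the given event $|e|,|e'|\le s/\kappa$, and (a) applies to each. ■

The next lemma says that a hyperplane is determined by how it cuts a convex set.

**Lemma 5.** *Let $Q$ be convex, $f,g$ affine and $0<p,\theta<1$. Suppose that $Q\cap\{f>0\}$ and $Q\cap\{f<0\}$ each have $N_0$-measure at least $p$, and that*
$$N_0(Q\cap\{fg\le0\})\le10^{-14}p^9\theta^2.$$
*Then $g\neq0$ and $\big\|f/\|f\|-g/\|g\|\big\|\le\theta$.*

**Proof :** Clearly $g\ne0$. Normalize $\|f\|=\|g\|=1$ and suppose $\|f-g\|>\theta$. Let $\pi$ be the image of $N_0$ restricted to $Q$ under $T=(f,g)$. Put
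$$M=10/p,\qquad r=p^2\theta/(768M),\qquad s=r/4,\qquad m_0=ps^2/(160M^2).$$
Then $m_0>10^{-14}p^9\theta^2$. Tile the plane by axis-parallel squares of side $s$. Call $x\in Q$ *good* if $f(x)g(x)>0$, $T(x)\in[-M,M]^2$, and $T(x)$ lies in a square of $\pi$-measure at least $m_0$. At most $16M^2/s^2$ squares meet $[-M,M]^2$. So the points of $Q$ which are not good have measure at most $m_0+2/M^2+p/10<p/4$.

By Lemma 4(a) there is a good $x$ with $f(x),g(x)\ge p/16$. The affine function $D=f(x)g-g(x)f$ satisfies
$$\|D\|^2=(f(x)-g(x))^2+f(x)g(x)\|f-g\|^2\ge(p\theta/16)^2.$$
By Lemma 4(a) again, there is a good $y$ with $f(y)<0$ and $|D(y)|\ge p^2\theta/256$.

Since $D(y)=\det(T(x),T(y))$ and $\|T(x)-T(y)\|\le3M$, the segment from $T(x)$ to $T(y)$ stays at distance at least $r$ from the origin. It runs from the first quadrant to the third. The midpoint $(1-t)T(x)+tT(y)$ of its two crossings of the axes therefore has coordinates of opposite signs, each at least $r/2$ in absolute value.

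Let $S_x,S_y$ be the squares of $T(x),T(y)$. The square $(1-t)S_x+tS_y$ contains this midpoint and has side $s$, so $fg<0$ on its preimage. Since $N_0$ restricted to $Q$ is log-concave [Prékopa 71], this square has $\pi$-measure at least $\pi(S_x)^{1-t}\pi(S_y)^t\ge m_0$. This is a contradiction. ■

A tuple $g=(g_1,\dots,g_k)$ of affine functions is *correct* at $x\in B_{ab}$ if $g_a(x)>g_b(x)$ and $g_b(x)>g_c(x)$ for all $c\ne a,b$. Its *error* is the $\mu$-measure of the points where it is not correct. Write $f_{ab}=\ell_a-\ell_b$ and $g_{ab}=g_a-g_b$.

The wall between $A_a$ and $A_b$ forces $g_{ab}\approx\lambda_{ab}f_{ab}$ for some $\lambda_{ab}>0$. With MAP alone, different walls may have different factors. TOP2 also reveals where the runner-up changes from $b$ to $c$ inside $A_a$. There $f_{ab}=f_{ac}>0$ and $g_{ab}\approx g_{ac}$, so $\lambda_{ab}\approx\lambda_{ac}$. In exact form this is the triangle argument for indecomposability of polytopes [Shephard 63]. We make it quantitative along a discretized Gaussian rotation, a device used in [Kindler 12].

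**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Let $\mu$ be $\gamma$-visible and $\Delta$-separated, let $0<\Delta,\xi\le1\le R$, and put $H=2ke^{R^2}/(\gamma\Delta\xi)$. If $g$ has error at most $H^{-C_0}$, then for each $i$ there is $\lambda_i>0$ such that*
$$\|g_{ij}/\lambda_i-f_{ij}\|_{u_i}\le\xi\quad\text{whenever }\|u_i-u_j\|\le R.$$

**Proof :** Fix $i$ and translate so that $u_i=0$. Put
$$L=4\sqrt{\ln H},\quad\tau=H^{-578},\quad q=\lceil\tau^{-30}\rceil,\quad s=q^{-2/3},\quad h=q^{-3/4}.$$
Note that $H>10k$ and $R\le L/4$. Choose $C_0$ so that $H^{-C_0}\le q^{-30}$. By Fact 3, $g$ is then correct outside a set of $N_0$-measure $q^{-29}$.

Call a label $a$ *near* if $\|u_a\|<6L$. For distinct near $a,b$, Fact 3 and the separation give
$$N_0(A_a)\ge\tau,\qquad\tau\le\|f_{ab}\|\le1/\tau.$$

*Three-way ties are rare.* Let $a,b,c$ be distinct and near. The coefficients of $\ell_a,\ell_b,\ell_c$ in $\alpha f_{ab}+\alpha'f_{ac}$ sum to zero. Divide by the one of largest absolute value, which is at least $(|\alpha|+|\alpha'|)/2$. The result is a convex combination $f$ of $f_{a'b'}$ and $f_{a'c'}$, for some ordering $a',b',c'$ of the three labels. Both functions are positive on $A_{a'}$. By Lemma 4(a), both exceed $\tau^2/16$ on a subset of measure at least $\tau/2$. Hence $\|f\|\ge(\tau^2/16)\sqrt{\tau/2}\ge2\tau^3$, and Lemma 4(b) gives
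$$N_0(|f_{ab}|\le s,\ |f_{ac}|\le s)\le16s^2/\tau^6. \tag{3}$$

*Each heavy cell has a factor.* Call $B_{ab}$ *heavy* if $a,b$ are near and $N_0(B_{ab})\ge q^{-2}$. The convex set $Q=\{\ell_b>\ell_c\ \forall\, c\ne a,b\}$ is cut by $f_{ab}$ into $B_{ab}$ and $A_b$. On both parts, $g_{ab}$ has the sign of $f_{ab}$ wherever $g$ is correct. For a heavy cell, Lemma 5 with $p=q^{-2}$ and $\theta=\tau q^{-2}$ gives
$$\|g_{ab}/\lambda_{ab}-f_{ab}\|\le q^{-2},\qquad\text{where }\lambda_{ab}=\|g_{ab}\|/\|f_{ab}\|>0. \tag{4}$$

*A good path exists.* Fix $b_0$ with $N_0(B_{ib_0})\ge\gamma/k^2$. Let $j\ne i$ satisfy $\|u_j\|\le R$; if there is no such $j$, there is nothing to prove. Draw $X,Z$ independently from $N_0$ and set
$$x_t=X\cos\frac{\pi t}{2q}+Z\sin\frac{\pi t}{2q},\qquad t=0,\dots,q.$$
Each $x_t$ has law $N_0$. By (2), with probability at least $H^{-4}$ we have $x_0\in B_{ib_0}$ and $x_q\in A_j$.

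Except with probability $4ke^{-L^2/2}\le H^{-7}$, we have $|u_a\cdot X|,|u_a\cdot Z|\le L\|u_a\|$ for all $a$. In that case, along the whole path,
$$\ell_i,\ell_j\ge-2LR-R^2/2-\ln(k/\gamma)>-L^2,$$
while a label which is not near has $\ell_a\le2L\|u_a\|-\|u_a\|^2/2\le-6L^2$. So the top two labels are always near.

We require four more properties, for all $t$.

1. $g$ is correct at $x_t$, and $x_t$ lies in a cell $B_{ab}$ of $N_0$-measure at least $q^{-2}$.
2. No distinct near $a,b,c$ have $|f_{ab}(x_t)|\le s$ and $|f_{ac}(x_t)|\le s$.
3. $|f_{ab}(x_{t+1})-f_{ab}(x_t)|\le h$ for all near $a,b$.
4. $|g_{ab}(x_t)/\lambda_{ab}-f_{ab}(x_t)|\le h$ for all heavy $B_{ab}$.

Their failure probabilities are at most $q+1$ times, respectively,
$$q^{-29}+k^2q^{-2},\qquad16k^3q^{-4/3}\tau^{-6},\qquad2k^2e^{-\tau^2\sqrt q/8},\qquad k^2q^{-5/2}.$$
The second bound comes from (3). The third holds because the increment is a centered normal with standard deviation at most $2/(q\tau)$. The fourth follows from (4) and Chebyshev's inequality. Each failure probability is below $\tau$. As $H^{-7}+4\tau<H^{-4}$, some path has all of the above properties.

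*The factors agree along the path.* Consider consecutive points $x\in B_{ab}$ and $y\in B_{a'b'}$ in different cells.

Suppose $a'\ne a$. Then $f_{aa'}$ changes sign, so $0<f_{aa'}(x)\le h\le s$. If $b\ne a'$, then $0<f_{ab}(x)<f_{aa'}(x)$, contrary to property 2. Hence $b=a'$, and symmetrically $b'=a$. The top two labels have swapped, and $\lambda_{a'b'}=\lambda_{ab}$.

Suppose $a'=a$ and $b'=c\ne b$. Then $f_{bc}$ changes sign, so $0<f_{ac}(x)-f_{ab}(x)\le h$. Property 2 gives $f_{ac}(x)>s$. Correctness gives $g_{ab}(x)<g_{ac}(x)$, so by property 4,
$$\frac{\lambda_{ab}}{\lambda_{ac}}\le\frac{f_{ac}(x)+h}{f_{ac}(x)-2h}\le1+\frac{4h}{s}\le1+\tau^2.$$
The same argument at $y$ bounds the reciprocal.

Set $\lambda_i=\lambda_{ib_0}$, which does not depend on $j$. After erasing loops, each visited cell $B_{ab}$ is reached in at most $k^2$ transitions. So $|\lambda_{ab}/\lambda_i-1|\le2k^2\tau^2$, and by (4), $\|g_{ab}/\lambda_i-f_{ab}\|\le3k^2\tau$. The top label passes from $i$ to $j$ by swaps, of which fewer than $k$ remain after erasing loops. Summing over these gives $\|g_{ij}/\lambda_i-f_{ij}\|\le3k^3\tau\le\xi$. ■

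Multiplying all score differences by $\beta>1$ dilates the means, but it also changes the weights, and the two effects could cancel. We show that no weight drops fast enough to hide the dilation from one suitably chosen moment.

**Lemma 7.** *There is an absolute constant $C_1$ with the following property. Let $\mu,\mu'$ be mixtures on the same set of at most $k$ labels, with $\ell'_i-\ell'_j=\beta(\ell_i-\ell_j)$ for all $i,j$ and some $\beta>0$. If $\mu$ is $\gamma$-visible, $0<\varepsilon\le1$ and*
$$\|\mu-\mu'\|_1<(\gamma\varepsilon/2k)^{C_1},$$
*then $\|u_i-u_i'\|\le\varepsilon$ and $|w_i-w_i'|\le\varepsilon$ for all $i$.*

**Proof :** The case $\beta=1$ follows from the others by continuity. The mixtures have the same cells, so both are $\gamma/2$-visible. We use only this, and may therefore assume $\beta>1$. Put
$$\zeta=\|\mu-\mu'\|_1,\quad\rho=\max_i\|u_i-u'_i\|,\quad L=\sqrt{2\ln(4k/\gamma)},\quad\varepsilon_0=\varepsilon/(L+1).$$
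For $C_1$ large, $16\zeta/\gamma\le\varepsilon_0$.

Fix $i$. The set $\{\mu'<(1-8\zeta/\gamma)\mu\}$ has $\mu$-measure at most $\gamma/8$. By Fact 3, so does $\{x\in A_i:(x-u_i)\cdot(u'_i-u_i)>L\rho\}$. Take $x\in A_i$ outside both. Since $\ell_j(x)\le\ell_i(x)$ for all $j$ and $\beta>1$,
$$e^{-\varepsilon_0}\le\frac{\mu'(x)}{\mu(x)}=\frac{w'_iN_{u'_i}(x)}{w_iN_{u_i}(x)}\cdot\frac{\sum_je^{\beta(\ell_j(x)-\ell_i(x))}}{\sum_je^{\ell_j(x)-\ell_i(x)}}\le\frac{w'_i}{w_i}e^{L\rho}. \tag{5}$$
If $\rho\le\varepsilon_0$, then $w'_i\ge(1-\varepsilon)w_i$ for all $i$. Both sets of weights sum to one, so the lemma follows.

Suppose instead that $\rho>\varepsilon_0$. Then (5) gives $w_i\le e^{(L+1)\rho}w'_i$. Since $u'_i-u'_j=\beta(u_i-u_j)$, we can move the origin so that $u'_i=\beta u_i$ for all $i$. Let $D=\max_i\|u'_i\|$, attained at $i=1$ say, and let $v=u'_1/D$. Then $\rho=(1-1/\beta)D$, so $D\ge\rho$ and $\ln\beta\ge\rho/D$.

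Let $r$ be the least even integer with $r\ge(L+2)D$. Then $\beta^{-r}\le e^{-(L+2)\rho}$, so $w_i(v\cdot u_i)^r\le e^{-\rho}w'_i(v\cdot u'_i)^r$ for every $i$. All these terms are nonnegative, and hence
$$\sum_iw'_i(v\cdot u'_i)^r-\sum_iw_i(v\cdot u_i)^r\ge(1-e^{-\rho})w'_1D^r\ge\frac{\varepsilon_0\gamma}{4k}D^r. \tag{6}$$

Let $\mathrm{He}_r$ be the monic Hermite polynomial and $Z$ a standard normal variable. For $|a|\le D$,
$$\mathrm E\,\mathrm{He}_r(a+Z)=a^r,\qquad\mathrm E\,\mathrm{He}_r(a+Z)^2=\sum_{l=0}^r\binom rl^2l!\,a^{2(r-l)}\le D^{2r}e^{r^2/D^2}.$$
If $r>2$, then $r\le2(L+2)D$. If $r=2$, then $D\le1$ and the sum is at most $7\le7D^4/\varepsilon_0^4$. In both cases the second moment is at most $VD^{2r}$, where $V=7\varepsilon_0^{-4}e^{4(L+2)^2}$.

The left side of (6) equals $\int\mathrm{He}_r(v\cdot x)(\mu'-\mu)$. By Cauchy–Schwarz it is at most $(2V\zeta)^{1/2}D^r$. Therefore $\zeta\ge\varepsilon_0^2\gamma^2/(32k^2V)$. Since $V=(2k/\gamma\varepsilon)^{O(1)}$, this contradicts the hypothesis for $C_1$ large. ■

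We also use the Scheffé tournament.

**Fact 8.** *([Devroye 01], Chapter 6; see also [Daskalakis 14]) Suppose we can evaluate and sample $M$ densities, one of which is within $L_1$ distance $\alpha$ of an unknown density. From $O(\xi^{-2}\ln(M/\delta))$ samples of the unknown density, we can select in polynomial time one which is within $O(\alpha+\xi)$ of it, with probability at least $1-\delta$.*

### 3.2 Learning Algorithm and Analysis

Let $K=2dk/(\gamma\Delta\varepsilon)$. For a large absolute constant $C_2$, set
$$\xi=K^{-C_2},\qquad R=8\sqrt{\ln(1/\xi)},\qquad\eta=H^{-C_0},\qquad n=\lceil\eta^{-3}\rceil,$$
with $H$ as in Lemma 6. Since $e^{R^2}=\xi^{-64}$, we have $n=K^{O(1)}$.

Given affine functions $(\bar g_j)_{j\in S}$, let $\nu_{\beta,z}$ be the density proportional to $N_z\sum_{j\in S}e^{\beta\bar g_j}$. It is a mixture of Gaussians with
$$\text{means }\ z+\beta\nabla\bar g_j,\qquad\text{weights proportional to }\ \exp\big(\beta\bar g_j(z)+\beta^2\|\nabla\bar g_j\|^2/2\big). \tag{7}$$
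Subroutine 1 fits $\beta$ and $z$. Algorithm 2 finds $g$ by linear programming, splits the labels into groups which barely overlap, and calls the subroutine on each group.

> **Subroutine 1: Calibrate**
>
> Input: affine functions $(\bar g_j)_{j\in S}$, a vector $m_S$, a sample $T_S$.
>
> 1. For each multiple $\beta$ of $\xi$ in $(0,2R]$, find $z(\beta)$ such that the mean of $\nu_{\beta,z(\beta)}$ is within $\xi$ of $m_S$.
> 2. Return the $\nu_{\beta,z(\beta)}$ selected by Fact 8 on $T_S$.

> **Algorithm 2: Learning with TOP2**
>
> 1. Draw $n$ samples and label them with TOP2.
> 2. Find affine $g_1,\dots,g_k$ such that $g_{ab}(x)\ge1$ and $g_{bc}(x)\ge1$ for each sample $x$ labeled $(a,b)$ and all $c\ne a,b$.
> 3. Let $p_i$ be the fraction of samples with first label $i$, and $m_i$ their mean. *Link* $i\ne j$ if $\|m_i-m_j\|\le3R/4$. Call the connected components *groups*.
> 4. Draw and label $n$ new samples. For each group $S$, let $T_S$ consist of those with first label in $S$. Put $p_S=\sum_{i\in S}p_i$ and $m_S=\sum_{i\in S}p_im_i/p_S$.
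> 5. For a group $S=\{i\}$, output $(m_i,p_i)$. For any other group, pick linked $o,o'\in S$, put $\bar g_j=g_{jo}/\|\nabla g_{o'o}\|$, and call Calibrate. Output the resulting means, and the resulting weights multiplied by $p_S$.

**Theorem 9.** *Under the hypotheses of Theorem 1, with probability at least $0.9$ Algorithm 2 finishes in time $K^{O(1)}$ and its output satisfies (1).*

Theorem 1 follows by taking coordinatewise medians over $O(\ln(2/\delta))$ runs at accuracy $\varepsilon/\sqrt d$, each stopped at the time bound.

**Proof :** Write $a\lesssim b$ for $a\le(KR)^{O(1)}b$, with an exponent independent of $C_2$. Any quantity $\lesssim\xi$ can be made smaller than any fixed power of $1/K$ by choosing $C_2$ large.

*Sampling.* Step 2 is feasible almost surely, since a large multiple of $(\ell_i)$ is a solution. The set where $g$ is incorrect is a fixed Boolean combination of $O(k^2)$ halfspaces, so these sets have VC dimension $O(dk^2\ln k)$. With probability $0.99$, every solution therefore has error at most $\eta$ [Blumer 89].

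By Fact 3, $\mu(\cdot\mid A_i)\le(k/\gamma)N_{u_i}$. Let $\bar m_i$ be the mean of this conditional law. By Chebyshev's inequality, with probability $0.99$ every $p_i$ is within $\xi$ of $\mu(A_i)$ and every $m_i$ is within $\xi$ of $\bar m_i$. We assume these events.

*Groups.* Let $y=\bar m_i-u_i$. Jensen's inequality for $e^{y\cdot(x-u_i)}$ gives $e^{\|y\|^2}\le(k/\gamma)e^{\|y\|^2/2}$. Hence
$$\|m_i-u_i\|\le\sqrt{2\ln(k/\gamma)}+\xi\le R/8.$$
So linked labels have means within $R$, and labels $i,j$ in different groups have means at least $R/2$ apart. For the latter,
$$w_iN_{u_i}(A_j)\le\int\sqrt{N_{u_i}N_{u_j}}=e^{-\|u_i-u_j\|^2/8}\le\xi^2.$$

Fix a group $S$. Let $W=\sum_{i\in S}w_i$ and $\mu_S=\sum_{i\in S}w_iN_{u_i}/W$. Let $\tilde\mu_S$ be $\mu$ conditioned on $A_S=\bigcup_{i\in S}A_i$, which is the law of the points of $T_S$. The last bound gives $\|\mu\mathbf 1_{A_S}-W\mu_S\|_1\le k^2\xi^2$, so
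$$|p_S-W|\lesssim\xi,\qquad\|\tilde\mu_S-\mu_S\|_1\lesssim\xi^2.$$
Also $\tilde\mu_S\le(k/\gamma)\mu_S$, and the means in $S$ lie within $kR$ of each other. By Cauchy–Schwarz, the means of $\tilde\mu_S$ and $\mu_S$ differ by $\lesssim\xi$. Thus
$$\|m_S-\mathrm{mean}(\mu_S)\|\lesssim\xi. \tag{8}$$
This settles groups of size one. Assume $|S|\ge2$.

*One factor per group.* Apply Lemma 6. For linked $i,j$, both $\|\nabla g_{ij}\|/\lambda_i$ and $\|\nabla g_{ij}\|/\lambda_j$ are within $\xi$ of $\|u_i-u_j\|\ge\Delta$. Hence $|\lambda_i/\lambda_j-1|\lesssim\xi$. Also $\|f\|_u\le(1+\|u-u'\|)\|f\|_{u'}$ for affine $f$, and $\|f_{ij}\|_{u_o}\lesssim1$ within $S$. Summing along a chain of links gives
$$\|g_{jo}/\lambda_o-f_{jo}\|_{u_o}\lesssim\xi\qquad(j\in S).$$
Here $g_{jo}/\lambda_o=\beta^*\bar g_j$ with $\beta^*=\|\nabla g_{o'o}\|/\lambda_o\in[\Delta/2,R+1]$. So $\|\bar g_j\|_{u_o}\lesssim1$, and the grid point $\beta_0$ nearest to $\beta^*$ satisfies
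$$\|\beta_0\bar g_j-f_{jo}\|_{u_o}\lesssim\xi\qquad(j\in S). \tag{9}$$

*Calibration.* For fixed $\beta$, the densities $\nu_{\beta,z}$ form an exponential family with log-partition function
$$\Psi(z)=\|z\|^2/2+\ln\sum_{j\in S}\exp\big(\beta\bar g_j(z)+\beta^2\|\nabla\bar g_j\|^2/2\big).$$
Its gradient is the mean of $\nu_{\beta,z}$. Its Hessian is the covariance, whose eigenvalues are at least $1$ and $\lesssim1$. Gradient descent on $\Psi(z)-m_S\cdot z$, started at $m_S$, therefore finds $z(\beta)$ in polynomial time.

Since $\mu_S$ is proportional to $N_{u_o}\sum_{j\in S}e^{f_{jo}}$, (7) and (9) show that the parameters of $\nu_{\beta_0,u_o}$ differ from those of $\mu_S$ by $\lesssim\xi$. By (8), its mean differs from $m_S$ by $\lesssim\xi$. Strong convexity of $\Psi$ then gives $\|z(\beta_0)-u_o\|\lesssim\xi$. So the parameters of $\nu_0=\nu_{\beta_0,z(\beta_0)}$ also differ from those of $\mu_S$ by $\lesssim\xi$, and $\|\nu_0-\tilde\mu_S\|_1\lesssim\xi$.

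The $i$th cell of $\nu_0$ contains all points of $A_i$ where $g$ is correct. These have $\tilde\mu_S$-measure at least $\gamma-\eta$, so $\nu_0$ is $\gamma/2$-visible.

With probability $0.98$, every $T_S$ has at least $\gamma n/2$ points and every tournament succeeds. The winner $\hat\nu$ then has $\|\hat\nu-\nu_0\|_1\lesssim\xi$. The score differences of $\hat\nu$ and $\nu_0$ are exactly proportional. For $C_2$ large, Lemma 7 shows that their means and weights agree within $\varepsilon\gamma/4k$. Hence all output errors are at most $\varepsilon\gamma/k$. Since $w_i\ge\gamma/k$, (1) follows. ■

### 3.3 Lower Bounds

We match moments, as in [Moitra 10, Regev 17], while holding the cells fixed. For a set $U$ of $k$ points, let $\mu_U$ be the density proportional to $N_0(x)\sum_{u\in U}e^{u\cdot x}$. This mixture has means $U$ and weights proportional to $e^{\|u\|^2/2}$. Its MAP label maximizes $u\cdot x$.

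**Lemma 10.** *Let $U,U'$ be sets of $k$ points of norm at most $\rho$, over which every polynomial of degree less than $m$ has the same sum. If $e\rho^2/m\le1/4$, then $\|\mu_U-\mu_{U'}\|_1\le8(e\rho^2/m)^{m/2}$.*

**Proof :** Expand $e^{u\cdot x}$ in its power series and use $\int|u\cdot x|^rN_0\le\rho^r\sqrt{r!}$. The unnormalized densities differ in $L_1$ by at most
$$2k\sum_{r\ge m}\rho^r/\sqrt{r!}\le4k(e\rho^2/m)^{m/2}.$$
Each has mass at least $k$, so normalizing multiplies this bound by at most $2/k$. ■

Cases (a) and (b) below use orbits of reflection groups, a known source of different point sets with the same Voronoi diagram (see [Ash 85, Manecke 20]). Case (c) matches moments by the Borsuk–Ulam theorem, as in [Hardt 15].

**Theorem 11.** *The pairs described in Theorem 2 exist.*

**Proof :** (a) Let $m=k/2$ and $\rho=\sqrt m/4$. Let $U_\theta$ consist of the points of norm $\rho$ at angles $2\pi j/m\pm\theta$. For every $0<\theta<\pi/m$, the cells are the $k$ sectors between consecutive multiples of $\pi/m$. By symmetry each has mass $1/k$. As $U_\theta$ is a union of two regular $m$-gons, a polynomial of degree less than $m$ has the same average on it as on the circle. Take $\theta=\pi/(3m)$ and $\theta=2\pi/(3m)$. Any two of the resulting $2k$ points are at least $2\rho\sin(\pi/6m)\ge\rho/m\ge1/(3\sqrt k)$ apart. Now apply Lemma 10.

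(b) Consider the vectors with one coordinate $\pm\Delta$ and all others $\pm2\Delta$. Any two are at least $\Delta$ apart. Let $U$ and $U'$ contain those with an even and an odd number of minus signs, respectively.

In either set, $u\cdot x$ is maximized by placing the small coordinate where $|x_l|$ is least and copying the signs of $x$ elsewhere. Indeed, this falls short of $2\Delta\sum_l|x_l|$ by $\Delta\min_l|x_l|$ if the signs of $x$ have the right parity, and by $3\Delta\min_l|x_l|$ otherwise. A wrong sign on a large coordinate costs at least $4\Delta\min_l|x_l|$. So the cells coincide, and by symmetry each has mass $1/k$.

A monomial of degree less than $d$ omits some variable, and negating that variable exchanges $U$ and $U'$. Lemma 10 with $m=d$ and $\rho=2\Delta\sqrt d$ gives distance at most $8(4e\Delta^2)^{d/2}=k^{-\omega(1)}$.

(c) Take unit vectors $v_1,\dots,v_n$ in dimension $d=O(\ln n)$ with $|v_a\cdot v_b|\le1/100$ for $a\ne b$; random vectors suffice. Let $\rho=9\Delta$. For $t\in[-1,1]^n$, let $U(t)$ consist of the points
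$$u_{ab}(t)=\rho\big((1-s_a)v_a+s_av_b\big),\qquad a\ne b,\qquad s_a=(2+t_a)/8.$$
Since $\rho^2=o(\ln k)$, the weights are $k^{-1\pm o(1)}$.

Suppose $v_a\cdot x$ and $v_b\cdot x$ are the largest and second largest of the $v_c\cdot x$. Then $u_{ab}\cdot x>u_{ac}\cdot x$ for $c\ne a,b$. Because every $s_c<1/2$, we also have $u_{ab}\cdot x>\rho(v_a+v_b)\cdot x/2>u_{a'b'}\cdot x$ whenever $a'\ne a$. So the MAP label is $(a,b)$, whatever $t$ is.

The cell of $(a,b)$ is a cone containing the ball of radius $1/4$ about $2v_a+v_b$. That ball lies within distance $4$ of the origin, so the cell has $N_0$-measure at least $16^{-d}$. As in (2), its measure under each component is at least $16^{-2d}e^{-\rho^2}=k^{-O(1)}$.

For a small absolute constant $c_0>0$ and $m=\lceil c_0\ln n\rceil$, the number of monomials of degree less than $m$ is at most $\binom{d+m}{m}\le n-1$. Their sums over $U(t)$ define a continuous map from the boundary of $[-1,1]^n$ to $\mathbb R^{n-1}$. By the Borsuk–Ulam theorem, it takes the same value at some boundary points $t$ and $-t$. By Lemma 10, the two mixtures are at distance at most $8(e\rho^2/m)^{m/2}=k^{-\omega(1)}$.

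Finally, take two means with different labels, from the same mixture or not. Their difference is a combination of at most four $v_c$, with some coefficient at least $\rho/8$ in absolute value. By near-orthogonality its norm is at least $\rho/9=\Delta$. The same holds for $u_{ab}(t)-u_{ab}(-t)$ when $|t_a|=1$, and some $a$ has $|t_a|=1$. ■

Each hypothesis of Theorem 1 is needed.

**Proposition 12.** *Even with unlimited computation, the sample bound of Theorem 1 fails if (a) visibility is replaced by $\min_iw_i\ge\gamma$, (b) the dependence on $\Delta$ is removed, or (c) the common variance is unknown.*

**Proof :** (a) Shrink the planar pair of Theorem 2(a) to radius $1/k$ and give it total weight $1/3$. To both mixtures add components of weight $1/3$ at $(\pm2/k,0)$. For $\|x\|\le k/3$, TOP2 returns these two, in the same order in both mixtures. The rest of the plane has mass $e^{-\Omega(k^2)}$. By Lemma 10, accuracy $\Theta(k^{-2})$ needs $2^{\Omega(k)}$ samples, although the weights and the separation are inverse polynomial.

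(b) Split each component of the planar pair into twins at heights $\pm\Delta/2$ in a third dimension. TOP2 returns the twins of the planar MAP label, ordered by the sign of $x_3$, unless two planar scores are within $\Delta|x_3|$. This has probability $O(k^{5/2}\Delta)$. With $\Delta=2^{-k}$, accuracy $\Theta(k^{-1/2})$ needs $2^{\Omega(k)}$ samples.

(c) Fix $m$. By [Seymour 84] there are distinct reals $z_1,\dots,z_k$ whose uniform distribution has the same first $2m$ moments as a standard normal $Z$. For small $t>0$ let
$$F_t(x)=\frac1k\sum_je^{t(z_jx-z_j^2/2)},\qquad G_t(x)=\mathrm E\,e^{t(Zx-Z^2/2)}=\frac{e^{t^2x^2/(2+2t)}}{\sqrt{1+t}}.$$
The density $\mu_t\propto N_0F_t/G_t$ is a mixture with a common variance $\sigma_t^2=1-O(t^2)$ and means $\sigma_t^2tz_j$. Its components are ranked by $|x-z_j|$, independently of $t$.

The Taylor expansions of $F_t$ and $G_t$ in $t$ agree through order $m$. Since $zx-z^2/2\le x^2/2$, the remainders are at most $t^{m+1}e^{tx^2/2}$ times a polynomial in $|x|$. Hence $\|\mu_t-N_0\|_1=O(t^{m+1})$. As $t\to0$, the mixtures $\mu_t$ and $\mu_{2t}$ are $\Omega(1)$-visible and $\Omega(t)$-separated, and their extreme means differ by $\Omega(t)$. Distinguishing them takes $\Omega(t^{-m-1})$ samples, even given the full ranking. Since $m$ is arbitrary, no fixed polynomial suffices. ■

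## 4 Conclusion

For visible mixtures of unit-covariance Gaussians, the expert's first guess leaves the separation threshold at $\sqrt{\ln k}$, and the second lowers it to any inverse polynomial. The degree of our polynomial should be far from optimal. We also do not know whether the number of calls to TOP2 can be made independent of $\varepsilon$, as the number of calls to MAP is in [Mahalanabis 11]. For exactly equal weights and MAP alone, Theorem 2(b) and [Regev 17] place the threshold between a constant and $\sqrt{\ln k}$, and its order remains open.
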